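# Minimally unstable matchings in the Roommates problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matching in an instance of the Stable Roommates problem (SR) is *minimally unstable* if its set of blocking pairs is minimal under inclusion. With strict preferences such a matching is Pareto optimal, and it is stable whenever a stable matching exists. We show that one can be found in $O(nm^3)$ time, where $n$ is the number of agents and $m$ is the number of acceptable pairs, although minimising the *number* of blocking pairs is NP-hard. The algorithm also finds a matching that is minimally unstable among those respecting given forced pairs, forbidden pairs, required agents and a lower bound on size. It allows partially ordered preferences, with blocking understood in the sense of super-stability. On the other hand, we prove that testing a given matching for minimal instability is coNP-complete, and that finding a matching with an inclusion-minimal set of blocking *agents* is NP-hard.

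## 1 Introduction

An instance $I$ of the Stable Roommates problem (SR) consists of a graph $G=(A,E)$ without isolated vertices, in which each vertex, or *agent*, ranks its neighbours in strict order. Let $n=|A|$ and $m=|E|$. Every agent prefers any neighbour to being unmatched. An edge *blocks* a matching $M$ if each of its ends prefers the other to its outcome in $M$. We write $bp(M)$ for the set of these *blocking pairs*, and call $M$ *stable* if $bp(M)=\emptyset$.

Stable matchings do not always exist [18], and Irving's algorithm [21] finds one when they do. Instances without one are in fact typical. For large even $n$ and uniformly random complete lists, a stable matching exists with probability at most $n^{-1/17}$ [11].

Abraham and Manlove [3] studied two substitutes for stability. The first is *Pareto optimality*: no other matching should make some agent better off and none worse off. This is easy to achieve, but it is a weak requirement. Their greedy algorithm can return an unstable matching even for an instance with four agents that has a stable one.

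The second substitute is to minimise $|bp(M)|$, which they proved NP-hard. Later work showed that this problem is not approximable within $n^{1/2-\varepsilon}$ unless P = NP [2], and is NP-hard for lists of length at most 3 [6]. With the optimum as parameter it is W[1]-hard [9], even to approximate [10]. Minimising $|bp(M)|$ over maximum matchings [7], or subject to forced and forbidden pairs [12], is NP-hard even in bipartite graphs.

Is there a sense of "as stable as possible" that can be attained efficiently in every instance? A candidate is suggested by Proposition 6 of [3], which says that a Pareto improvement strictly shrinks the *set* of blocking pairs. Call $M$ *minimally unstable* if no matching $N$ satisfies $bp(N)\subsetneq bp(M)$. Thus no blocking pair of $M$ can be removed, by any rearrangement of the agents, without creating a new one. We have
$$\text{fewest blocking pairs}\ \Longrightarrow\ \text{minimally unstable}\ \Longrightarrow\ \text{Pareto optimal},$$
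and if stable matchings exist then they are exactly the minimally unstable ones.

Our main result is that a minimally unstable matching can be found in polynomial time. To our knowledge this was previously known for SR only in special cases where $|bp(M)|$ itself can be minimised, such as when the optimum is bounded by a constant [3, 21] or all lists have length at most 2 [6].

The usual greedy method for finding a minimal set does not apply. It would ask repeatedly whether some matching satisfies $bp(M)\subseteq F$ for a given $F\subseteq E$, and that question is NP-complete [8]. Our algorithm is nevertheless greedy. It chooses the order of the edges adaptively, and discards matchings that are not needed, so that each question it asks reduces to $O(m)$ ordinary matching problems.

The sections are arranged as follows. Section 2 introduces side constraints and partially ordered preferences. Section 3 presents the $O(nm^3)$ algorithm. For strict preferences it yields, in particular, a maximum Pareto optimal matching that is minimally unstable among all maximum matchings. Section 4 shows that recognising minimally unstable matchings is coNP-complete. Section 5 shows that the search problem becomes NP-hard if blocking pairs are replaced by blocking agents.

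Two remarks on earlier work are in order. Firstly, we claim no novelty for the solution concept. Comparison of blocking sets by inclusion is established in school choice [1, 13, 23], and we take the name from Doğan and Ehlers [13]. For roommates, Herings and Zhou [20] recently proposed *semi-stability*, which also restores stability by a minimal intervention. They prove existence and, for strict preferences, Pareto optimality. Our contribution is computational.

Secondly, the algorithm builds on several known ideas. Lemma 1 extends the first/last property and the rotation argument behind Irving's algorithm [21, 19] to sets of matchings that need not be stable. The stack resembles those in [19] and in path-based depth-first search [16]. Successive feasibility tests were used to obtain Pareto optimality by Aziz, Brandt and Harrenstein [4]. For partial orders with forbidden pairs, Fleiner, Irving and Manlove [15] showed how to find a matching with no blocking pair when there is one.

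## 2 Preliminary definitions and results

The proof of the main theorem does not require linear preferences, so we work in a more general model.

**Definition 1.** *An instance of SRP consists of a graph $G=(A,E)$ without isolated vertices and, for each agent $u$, a strict partial order $\succ_u$ on its neighbours. We write $M(u)$ for the partner of $u$ in a matching $M$, with $M(u)=u$ if $u$ is unmatched, and we put $v\succ_u u$ for every neighbour $v$. The notation $v\succeq_u w$ means that $v\succ_u w$ or $v=w$. An edge $\{u,v\}$* blocks *$M$ unless $M(u)\succeq_u v$ or $M(v)\succeq_v u$.*

For linear orders this is SR with its usual blocking pairs. For ties and other partial orders it is the notion of blocking that defines super-stability. We assume that a comparison under $\succ_u$ takes constant time.

Each orientation $(u,v)$ of an edge gives two conditions on a matching $M$:
$$p(u,v):\ \ M(u)\not\succ_u v,\qquad\qquad q(u,v):\ \ M(v)\succeq_v u .$$
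Since $M(u)=v$ implies $M(v)=u$, for either orientation we have
$$\{u,v\}\notin bp(M)\iff M\text{ violates }p(u,v)\text{ or satisfies }q(u,v).\tag{1}$$

**Definition 2.** *A* constraint *is a triple $(E_0,R,s)$, where $E_0\subseteq E$, $R\subseteq A$ and $s\ge0$ is an integer. Its* feasible set *$\mathcal F$ consists of the matchings $M\subseteq E_0$ that match every agent of $R$ and satisfy $|M|\ge s$. A matching $M\in\mathcal F$ is* minimally unstable in $\mathcal F$ *if no $N\in\mathcal F$ satisfies $bp(N)\subsetneq bp(M)$.*

Edges outside $E_0$ are forbidden, but they may still block. To force an edge $\{u,v\}$, put $u$ in $R$ and remove the other edges at $u$ from $E_0$. The constraint $(E,\emptyset,0)$ allows all matchings.

The link with Pareto optimality is the following result of Abraham and Manlove.

**Proposition 1** ([3, Proposition 6])**.** *In an instance of SR, if $M'$ is a Pareto improvement of $M$ then $bp(M')\subsetneq bp(M)$.*

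*Proof.* Nobody is worse off in $M'$, so $bp(M')\subseteq bp(M)$. An agent who is better off lies on an edge of $M'\setminus M$. Preferences are strict, so the other end of this edge is also better off. The edge therefore blocks $M$ but not $M'$. □

Minimal instability can also be expressed as a minimal change to the instance. Call $B\subseteq E$ a *stabilising set* if deleting $B$ from $G$ leaves an instance that has a matching with no blocking pair.

**Proposition 2.** *The inclusion-minimal stabilising sets are exactly the sets $bp(M)$ with $M$ minimally unstable.*

*Proof.* Each set $bp(M)$ is stabilising, as $M$ itself shows. Each stabilising set $B$ contains $bp(N)$, where $N$ is a matching with no blocking pair once $B$ is deleted. So the two families have the same minimal members. □

A *unary condition* has the form $M(u)\in L$, for an agent $u$ and a set $L$ of outcomes for $u$. It is *convex* if $x,z\in L$ and $x\succeq_u y\succeq_u z$ imply $y\in L$. Both $p(u,v)$ and $q(u,v)$ are convex, since the first is closed downwards and the second upwards.

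Adding a unary condition to a constraint gives another constraint. We remove from $E_0$ each edge $\{u,v\}$ with $v\notin L$, and add $u$ to $R$ if $u\notin L$. Constraints can be handled by standard matching techniques, as the Appendix shows.

**Proposition 3.** *Given a constraint with feasible set $\mathcal F$, in $O(nm)$ time we can find a member of $\mathcal F$ or report that there is none, and list all edges that belong to some member of $\mathcal F$.*

## 3 Finding a minimally unstable matching

Throughout this section we fix an instance of SRP. Let $\mathcal S$ be a set of matchings. An edge is *settled in $\mathcal S$* if it blocks either all members of $\mathcal S$ or none. An orientation $(u,v)$ of an edge is *unbeaten in $\mathcal S$* if every member of $\mathcal S$ satisfies $p(u,v)$. In other words, no member gives $u$ a partner better than $v$.

### A projection lemma

The following lemma will allow us to replace a set $\mathcal M$ of matchings by a subset $\mathcal S$ without loss. It moves each agent into the range of outcomes that it has in $\mathcal S$, and creates no new blocking pair.

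**Lemma 1.** *Let $\emptyset\ne\mathcal S\subseteq\mathcal M$ be sets of matchings. Suppose that $\{u,v\}$ is settled in $\mathcal M$ whenever $(u,v)$ is unbeaten in $\mathcal S$. Then for every $M\in\mathcal M$ there is a matching $M'$ such that:*

1. *$M'$ matches the same agents as $M$, and each edge of $M'$ belongs to $M$ or to a member of $\mathcal S$;*
2. *$M'$ satisfies every convex unary condition that holds for all members of $\mathcal S$;*
3. *$bp(M')\subseteq bp(M)$.*

*Proof.* Here "unbeaten" means unbeaten in $\mathcal S$. The hypothesis and (1) give the following fact.

(∗) If $(u,v)$ is unbeaten and $\{u,v\}$ fails to block some member of $\mathcal M$, then it blocks no member of $\mathcal M$, and $N(v)\succeq_v u$ for all $N\in\mathcal S$.

In particular, (∗) applies when $(u,v)$ is unbeaten and $\{u,v\}$ belongs to a member of $\mathcal M$.

*Step 1: best and worst partners.* Put $P_u=\{N(u):N\in\mathcal S\}$, and let $U$ be the set of agents matched in at least one member of $\mathcal S$. Let $u\in U$ and let $v$ be a $\succ_u$-maximal element of $P_u$. Then $v\ne u$, $v\in U$ and $u\in P_v$. Moreover $(u,v)$ is unbeaten. By (∗), $u$ is the least element of $P_v$.

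A partially ordered set has at most one least element. Hence the sets of maximal elements of $P_u$, for $u\in U$, are pairwise disjoint. They are $|U|$ non-empty subsets of $U$, so each is a singleton $\{f(u)\}$, and $f$ permutes $U$.

For $u\notin U$ we have $P_u=\{u\}$, and we put $f(u)=u$. Let $l=f^{-1}$. Then, for every agent $u$, the greatest element of $P_u$ is $f(u)$ and the least is $l(u)$.

*Step 2: construction of $M'$.* Define
$$X=\{u\in A: f(u)\not\succeq_u M(u)\},\qquad Y=\{v\in A: M(v)\not\succeq_v l(v)\}.$$

Let $u\in X$. Then $u$ is matched in $M$, say to $v$. The pair $(u,v)$ is unbeaten, since otherwise $f(u)\succ_u v$. By (∗), $l(v)\succeq_v u$. Equality would give $f(u)=v=M(u)$, contrary to $u\in X$. Thus
$$l(v)\succ_v M(v),\quad\text{and so } v\in Y.\tag{2}$$

Now let $v\in Y$, and put $u=l(v)$. Then $v\in U$, the edge $\{u,v\}$ belongs to a member of $\mathcal S$, and $(u,v)$ is unbeaten because $v=f(u)$. By (∗) this edge does not block $M$. Since $M$ violates $q(u,v)$, it follows from (1) that
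$$M(u)\succ_u f(u),\quad\text{and so } u\in X.\tag{3}$$

We have shown that $u\mapsto M(u)$ is an injection from $X$ to $Y$, and that $l$ is an injection from $Y$ to $X$. Both are therefore bijections, and $f(X)=Y$. It follows that the inequality in (2) holds for *every* $v\in Y$, and the inequality in (3) for *every* $u\in X$. As $f(u)\succeq_u l(u)$ for all $u$, the sets $X$ and $Y$ are disjoint.

Consequently $\{\{u,M(u)\}:u\in X\}$ and $\{\{u,f(u)\}:u\in X\}$ are both perfect matchings between $X$ and $Y$. Obtain $M'$ from $M$ by replacing the first with the second. Property 1 is immediate. Moreover
$$M'(u)=\begin{cases}f(u)&\text{if }u\in X,\\ l(u)&\text{if }u\in Y,\\ M(u)&\text{otherwise.}\end{cases}$$
Hence $f(u)\succeq_u M'(u)\succeq_u l(u)$ for every agent $u$. Since $f(u),l(u)\in P_u$, Property 2 follows. Note also that $M'(u)\succeq_u M(u)$ whenever $u\notin X$.

*Step 3: blocking pairs.* Let $\{u,v\}\in E\setminus bp(M)$. There are two cases.

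- *Case (i):* one orientation, say $(u,v)$, is unbeaten. By (∗), $M'(v)\succeq_v l(v)\succeq_v u$.
- *Case (ii):* neither orientation is unbeaten, so that $f(u)\succ_u v$ and $f(v)\succ_v u$. The edge does not block $M$, so by symmetry we may assume that $M(u)\succeq_u v$. If $u\in X$ then $M'(u)=f(u)\succ_u v$. Otherwise $M'(u)\succeq_u M(u)\succeq_u v$.

In each case $\{u,v\}\notin bp(M')$, which proves Property 3. □

### Polynomial-time algorithm

Fix a constraint whose feasible set $\mathcal F$ is non-empty. The algorithm labels each edge *new*, *protected* or *conceded*. Protected edges will not block the output, and conceded edges will. It also stores a set $C$ of convex unary conditions, and a stack $(u_1,v_1),\dots,(u_t,v_t)$ of oriented protected edges, with $(u_t,v_t)$ on top.

Write $p_i=p(u_i,v_i)$ and $q_i=q(u_i,v_i)$. At any moment the stored data determine the sets
$$\mathcal M=\{M\in\mathcal F: M\text{ satisfies }C\text{, and no edge on the stack blocks }M\},$$
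$$\mathcal S_i=\{M\in\mathcal M: M\text{ satisfies }p_i\}\quad(1\le i\le t),\qquad \mathcal S_0=\emptyset .$$
These sets are never listed explicitly. The algorithm is given in Figure 1.

```
label every edge new;  C := ∅;  make the stack empty;
while some edge is new
    t := the height of the stack;
    if some new edge has an orientation (u,v) that is unbeaten in S_t
        if {u,v} blocks every member of 𝓜
            label {u,v} conceded;
        else
            label {u,v} protected and push (u,v);
    else
        add p_t and q_t to C and pop (u_t,v_t);
output any member of 𝓜;
```

**Fig. 1.** Algorithm Minimal-BP.

If $\mathcal S_t=\emptyset$ then every orientation is unbeaten in $\mathcal S_t$. So a pop occurs only when $t\ge1$ and $\mathcal S_t\neq\emptyset$. Each edge loses the label new once and is popped at most once, so there are at most $2m$ iterations.

**Lemma 2.** *The following hold initially and after every iteration.*

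1. *$\mathcal M\ne\emptyset$. A protected edge blocks no member of $\mathcal M$, and a conceded edge blocks every member.*
2. *$\mathcal S_1\subseteq\mathcal S_2\subseteq\dots\subseteq\mathcal S_t$.*
3. *If $N\in\mathcal F$ is blocked by no protected edge, then $bp(M)\subseteq bp(N)$ for some $M\in\mathcal M$.*

*Proof.* Initially $\mathcal M=\mathcal F$ and all three statements hold. We check each kind of iteration.

*Case (i): an edge is conceded.* This edge blocks every member of $\mathcal M$, and nothing else changes.

*Case (ii): $(u,v)$ is pushed.* The new $\mathcal M$ consists of the old members that $\{u,v\}$ does not block. There is at least one, so Statement 1 holds.

Each old $\mathcal S_i$ is intersected with the new $\mathcal M$, which preserves the inclusions among them. Every member of the old $\mathcal S_t$ satisfies $p(u,v)$, which gives the new inclusion $\mathcal S_t\subseteq\mathcal S_{t+1}$.

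For Statement 3, suppose that $N\in\mathcal F$ is blocked by no protected edge, including $\{u,v\}$. Some $M$ in the old $\mathcal M$ has $bp(M)\subseteq bp(N)$. Then $\{u,v\}$ does not block $M$, so $M$ lies in the new $\mathcal M$.

*Case (iii): $(u_t,v_t)$ is popped.* By (1), a matching satisfies both $p_t$ and $q_t$ exactly when it satisfies $p_t$ and is not blocked by $\{u_t,v_t\}$. So the new $\mathcal M$ is the old $\mathcal S_t$, a non-empty subset of the old $\mathcal M$. Statements 1 and 2 follow.

Since a pop was performed, no edge with an orientation unbeaten in $\mathcal S_t$ was new. By Statement 1, all such edges were settled in the old $\mathcal M$. Hence Lemma 1 applies with $\mathcal S=\mathcal S_t$.

Let $M$ be in the old $\mathcal M$, and let $M'$ be the matching supplied by Lemma 1. By Property 1, $M'\in\mathcal F$. By Property 2, $M'$ satisfies $C$, $p_t$ and $q_t$. By Property 3, $bp(M')\subseteq bp(M)$, so no edge on the stack blocks $M'$. Thus $M'$ lies in the new $\mathcal M$, and it can replace $M$ in Statement 3. □

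The inclusions in Statement 2 are what make the tests tractable. Each edge on the stack imposes a disjunction (1), which could in principle lead to $2^t$ cases. The next lemma shows that $t+1$ cases suffice.

**Lemma 3.** *For $1\le i\le t+1$, let $\mathcal D_i$ be the set of matchings in $\mathcal F$ that satisfy $C$, violate $p_j$ for all $j<i$, satisfy $q_j$ for all $j$ with $i\le j\le t$, and, if $i\le t$, satisfy $p_i$. Then*
$$\mathcal M=\mathcal D_1\cup\dots\cup\mathcal D_{t+1}\qquad\text{and}\qquad \mathcal S_t=\mathcal D_1\cup\dots\cup\mathcal D_t .$$

*Proof.* By (1), no edge on the stack blocks a member of $\mathcal D_i$, so $\mathcal D_i\subseteq\mathcal M$. If $i\le t$ then also $\mathcal D_i\subseteq\mathcal S_i\subseteq\mathcal S_t$.

Conversely, let $M\in\mathcal M$. Let $i$ be the least index such that $M$ satisfies $p_i$, or $t+1$ if there is none. By Statement 2 of Lemma 2, $M$ satisfies $p_j$ whenever $i\le j\le t$. By (1) it also satisfies $q_j$ for these $j$. Hence $M\in\mathcal D_i$. If $M\in\mathcal S_t$ then $i\le t$. □

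**Theorem 1.** *Given an instance of SRP and a constraint with non-empty feasible set $\mathcal F$, Algorithm Minimal-BP finds a matching that is minimally unstable in $\mathcal F$ in $O(nm^3)$ time.*

*Proof.* Let $B$ be the final set of conceded edges. All other edges are protected, so by Statement 1 of Lemma 2 every member of the final $\mathcal M$ has blocking set exactly $B$.

Suppose that $N\in\mathcal F$ and $bp(N)\subseteq B$. No protected edge blocks $N$, so Statement 3 gives an $M\in\mathcal M$ with $B=bp(M)\subseteq bp(N)$. Hence $bp(N)=B$, and the output is minimally unstable in $\mathcal F$.

We now bound the cost of an iteration. Each $\mathcal D_i$ is obtained from $\mathcal F$ by $O(m)$ unary conditions. It is therefore the feasible set of a constraint, which can be written down in $O(nm)$ time.

By Lemma 3, $t$ applications of Proposition 3 list the edges that occur in members of $\mathcal S_t$. An orientation $(u,v)$ is unbeaten exactly when no listed edge $\{u,w\}$ has $w\succ_u v$. This can be checked for all orientations in $O(nm)$ time.

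The edge $\{u,v\}$ fails to block some member of $\mathcal M$ exactly when some $\mathcal D_i$ has a member with $M(u)\succeq_u v$ or a member with $M(v)\succeq_v u$. This is decided by $2(t+1)$ further applications of Proposition 3.

As $t\le m$, an iteration takes $O(nm^2)$ time, and so does finding the output. There are at most $2m$ iterations. □

**Corollary 1.** *Given an instance of SR, in $O(nm^3)$ time we can find a Pareto optimal matching that is minimally unstable in any chosen one of the following sets:*

1. *all matchings;*
2. *all maximum cardinality matchings;*
3. *all matchings in which no agent is worse off than in a given matching $M_0$.*

*The matching found is stable whenever the chosen set contains a stable matching.*

*Proof.* Each set is the non-empty feasible set of a constraint. For the second, let $s$ be the size of a maximum matching. For the third, impose the unary conditions $M(u)\succeq_u M_0(u)$.

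Each set is also closed under Pareto improvements, which never unmatch an agent. By Proposition 1, the matching given by Theorem 1 has no Pareto improvement. The last assertion follows from minimality. □

By Proposition 2, the same time suffices to find an inclusion-minimal stabilising set.

Strict preferences are needed for the Pareto optimality in Corollary 1. Consider a path with three edges, in which each agent is indifferent between its neighbours. Under Definition 1 the middle edge blocks every matching that omits it. So this edge alone forms a minimally unstable matching, which is not Pareto optimal.

## 4 Recognising minimally unstable matchings

Pareto optimality can be tested in linear time [3]. We now show that minimal instability is hard to test, despite Theorem 1. As in [3], the construction uses triples of agents with cyclic preferences.

Let $\varphi$ be a CNF formula with $r\ge2$ clauses, in which each clause has three literals and each literal occurs exactly twice. Deciding whether such a formula is satisfiable is NP-complete [5]. Refer to the $k$th literal of clause $j$ as *occurrence* $(j,k)$, and take clause indices modulo $r$. The SR instance $I_\varphi$ has the following lists, for $1\le j\le r$ and $1\le k\le3$:
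$$
\begin{array}{rl}
c_j: & a_{j,1}\ \ a_{j,2}\ \ a_{j,3}\ \ d_{j-1}\ \ d_j\\
a_{j,k}: & c_j\ \ b_{j,k}\\
b_{j,k}: & a_{j,k}\ \ [B_{j,k}]\ \ d_j\\
d_j: & c_j\ \ c_{j+1}\ \ b_{j,1}\ \ b_{j,2}\ \ b_{j,3}\ \ d'_j\ \ d''_j\\
d'_j: & d''_j\ \ d_j\\
d''_j: & d_j\ \ d'_j
\end{array}
$$
Here $[B_{j,k}]$ stands for the two $b$-agents whose occurrences are complementary to $(j,k)$, in either order. Let $F$ be the set of all edges $\{c_j,a_{j,k}\}$. For use in Section 5, let $I'_\varphi$ be obtained from $I_\varphi$ by deleting all edges between $c$-agents and $d$-agents.

**Lemma 4.** *The following are equivalent:*

1. *$\varphi$ is satisfiable;*
2. *$I_\varphi$ has a matching $M$ with $bp(M)\subsetneq F$;*
3. *$I'_\varphi$ has a matching $M$ with $bp(M)\subseteq F$.*

*When they hold, the matching in Statement 2 may be taken to be perfect.*

*Proof.* Given a satisfying assignment, choose a true occurrence $(j,k_j)$ in each clause. Let $M$ consist, for each $j$, of the edges $\{c_j,a_{j,k_j}\}$, $\{b_{j,k_j},d_j\}$, $\{d'_j,d''_j\}$ and $\{a_{j,k},b_{j,k}\}$ for $k\ne k_j$. This is a perfect matching in both instances.

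Each $c_j$ prefers its partner to any $d$-agent. Each $a_{j,k}$ has $b_{j,k}$ or a better partner. Each $d_j$ prefers its partner to $d'_j$ and $d''_j$. Each unchosen $b$-agent has its first choice, and no two chosen $b$-agents are adjacent. Hence $bp(M)\subseteq F\setminus M\subsetneq F$ in both instances.

Conversely, let $M$ be as in Statement 2 or 3. We first claim that each $d_j$ is matched to a $b$-agent or a $c$-agent. Otherwise one of the following gives a blocking pair outside $F$:

- if $M(d_j)=d'_j$, then $\{d'_j,d''_j\}$ blocks $M$;
- if $M(d_j)=d''_j$, then $\{d_j,d'_j\}$ blocks $M$;
- if $d_j$ is unmatched, then $\{d_j,d''_j\}$ blocks $M$.

Also each $a_{j,k}$ is matched, or else it would block with $b_{j,k}$.

Let $J$ be the set of indices $j$ such that $c_j$ is matched to an $a$-agent. Call $b_{j,k}$ *released* if it is not matched to $a_{j,k}$. Clause $j$ has exactly one released agent if $j\in J$, and none otherwise.

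The $r$ agents $d_j$ have their partners among the $|J|$ released agents and the $r-|J|$ agents $c_j$ with $j\notin J$. All of these must be used, so each released $b_{j,k}$ is matched to $d_j$.

In $I'_\varphi$ no $c$-agent is adjacent to a $d$-agent, so $|J|=r$. In $I_\varphi$ we have $J\ne\emptyset$, since otherwise every edge of $F$ would block $M$. If $j\in J$ then $d_j$ prefers $c_{j+1}$ to its partner. The edge $\{d_j,c_{j+1}\}$ does not block $M$, so $j+1\in J$. Again $|J|=r$.

Two released agents with complementary occurrences would form a blocking pair outside $F$. So the literals of the released agents can all be made true, and this satisfies $\varphi$. □

**Theorem 2.** *Deciding whether a given matching in an instance of SR is minimally unstable is coNP-complete. This holds when all lists have length at most 7, and also when all lists are complete.*

*Proof.* A matching whose blocking set is a proper subset certifies a negative answer, so the problem is in coNP.

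In $I_\varphi$, let $M_0$ consist of all edges $\{c_j,d_j\}$, $\{a_{j,k},b_{j,k}\}$ and $\{d'_j,d''_j\}$. Every edge of $F$ blocks $M_0$. Every other edge meets some $b_{j,k}$, $d_j$ or $d'_j$, and these agents have their first choices. Thus $bp(M_0)=F$. By Lemma 4, $M_0$ is minimally unstable if and only if $\varphi$ is unsatisfiable. All lists have length at most 7.

For complete lists, append the missing agents to the end of each list. A perfect matching of $I_\varphi$, such as $M_0$ or the matching constructed in Lemma 4, acquires no new blocking pair. Conversely, removing the added edges from any matching does not change which original edges block it. So the equivalence still holds. □

In particular, given $M$, it is NP-hard to find a minimally unstable $M'$ with $bp(M')\subseteq bp(M)$. The freedom of Algorithm Minimal-BP to choose which edges to protect is therefore essential, unless P = NP.

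## 5 Minimal sets of blocking agents

Let $ba(M)$ be the set of agents that belong to a blocking pair of $M$. Its size is another standard measure of instability [7, 9]. For this measure, passing from size to inclusion does not remove the hardness.

**Theorem 3.** *Finding a matching $M$ in an instance of SR such that $ba(M)$ is minimal under inclusion is NP-hard, even when all lists have length at most 11.*

*Proof.* Start from $I'_\varphi$, and call its $4r$ agents $c_j$ and $a_{j,k}$ *split*. The edges that join two split agents are exactly those of $F$.

Replace each split agent $x$ by a triple $x^0,x^1,x^2$, with superscripts taken modulo 3. The list of $x^i$ consists of $x^{i+1}$, then $x^{i+2}$, then the list of $x$. In every list, replace each original split agent $y$ by $y^0\ y^1\ y^2$. The lists of the resulting instance have length at most 11.

Let $M$ be a matching of this instance. If $M$ has no edge inside a triple, then all three members of the triple belong to $ba(M)$. Otherwise $\{x^{i+1},x^{i+2}\}\in M$ for some $i$, and we call $x^i$ the *representative* of $x$. In that case $\{x^i,x^{i+2}\}$ blocks $M$, and it is the only blocking pair that contains $x^{i+1}$ or $x^{i+2}$.

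Call $M$ *regular* if it has an edge inside every triple. Identify each representative with the agent that it represents. The remaining edges of a regular $M$ then form a matching $\pi(M)$ of $I'_\varphi$, and the blocking pairs of $M$ that do not lie inside a triple correspond exactly to those of $\pi(M)$. Any matching of $I'_\varphi$ arises in this way, with any choice of representatives.

It follows that $|ba(M)|\ge8r$ for every $M$, with equality if and only if $M$ is regular and $bp(\pi(M))\subseteq F$. If $\varphi$ is unsatisfiable, equality never holds, by Lemma 4.

Now suppose that $\varphi$ is satisfiable and that $ba(M)$ is minimal. In each triple choose $i$ such that $\{x^i,x^{i+2}\}\subseteq ba(M)$. By Lemma 4 there is a regular matching $M'$, with these agents $x^i$ as representatives, such that $bp(\pi(M'))\subseteq F$. Its blocking agents are just the $8r$ chosen ones. Hence $ba(M')\subseteq ba(M)$, and minimality gives $|ba(M)|=8r$.

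So from any matching with a minimal set of blocking agents we can decide whether $\varphi$ is satisfiable. □

## 6 Concluding remarks

Theorem 1 concerns inclusion only, and gives no approximation guarantee for the number of blocking pairs. We do not know whether a minimally unstable matching whose number of blocking pairs is within a factor $O(n)$ of the optimum can be found in polynomial time. The running time $O(nm^3)$ also seems open to improvement.

For lists with ties, Theorem 1 covers blocking in the sense of super-stability. No analogue for weak stability is possible unless P = NP, because deciding whether a weakly stable matching exists is NP-complete [22]. The case of strong stability remains open, as does the case in which agents may have several partners.

## Appendix

Here we supply the proof deferred from Section 2. It uses the following standard fact [14, 17]. Given a graph and a matching, one search of Edmonds' algorithm takes linear time. It either finds an augmenting path, or certifies that the matching is maximum and identifies all vertices that are missed by some maximum matching.

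**Proposition 3.** *Given a constraint with feasible set $\mathcal F$, in $O(nm)$ time we can find a member of $\mathcal F$ or report that there is none, and list all edges that belong to some member of $\mathcal F$.*

*Proof.* Let the constraint be $(E_0,R,s)$, let $H=(A,E_0)$, and let $\nu$ denote the size of a maximum matching. Augmentation never unmatches a vertex. So $\mathcal F\ne\emptyset$ if and only if $H$ has a matching that covers $R$ and $\nu(H)\ge s$.

Form $H^*$ from two copies of $H$ by joining the two copies of each vertex outside $R$. The matchings of $H$ that cover $R$ are exactly the restrictions to the first copy of the perfect matchings of $H^*$. We therefore look for a perfect matching of $H^*$, restrict it to $H$, augment it to a maximum matching and compare its size with $s$. This takes $O(n)$ searches, each of cost $O(m)$, since $n\le 2m$.

Now let $\{u,v\}\in E_0$. Applying the same reasoning to $H-u-v$ shows that this edge lies in a member of $\mathcal F$ if and only if
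$$\nu(H-u-v)\ge s-1\qquad\text{and}\qquad \nu(H^*-u-v)=n-1,$$
where $u$ and $v$ are deleted from the first copy in $H^*$.

Fix $u$. From a maximum matching of $H$, one search gives a maximum matching of $H-u$. A second search finds the vertices $v$ that are missed by some maximum matching of $H-u$. For these vertices $\nu(H-u-v)=\nu(H-u)$, and for all others the value is smaller by one. The same applies to $H^*$. All edges at $u$ are thus decided in $O(m)$ time, which gives $O(nm)$ time in total. □
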